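\documentclass[10pt,journal]{IEEEtran}
\usepackage{mathrsfs,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pos}{pos}
\newcommand{\F}{\mathscr{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\gd}{\mathsf{g}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\head}[1]{\textbf{\emph{#1:}}}
\allowdisplaybreaks

\begin{document}
\title{Competitive Relay Selection with Weakly Dependent Rewards: Tight Limits on Approximating Stationary Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Naveen, Altman and Kumar in which two forwarders compete for ephemeral relays, each seeing only its own reward and the relay's location. Their solution by threshold policies assumes that the two rewards are independent given the location. We determine how far this assumption can be relaxed for stationary policies. Call an instance $\delta$-dependent if a forwarder's own reward moves its belief about the other reward by at most $\delta$ in total variation.

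When a lone forwarder inspects a bounded number of relays on average, ignoring the dependence gives an $O(\delta)$-equilibrium in randomized threshold policies, in time polynomial in the input size and $1/\delta$. We prove two matching lower bounds. First, on some instances every pair of threshold policies has error $\Omega(\delta)$, and an exact equilibrium may have to randomize at a constant fraction of all reward values. Second, for every $c>0$, finding a stationary $\delta^{1+c}$-equilibrium of any form is PPAD-complete, even with one location, fair contention and unary input. The hardness holds although every stage game has an easily found pure equilibrium, and the only remaining unknowns are two continuation costs.
\end{abstract}

\section{Introduction}
Two nodes of a wireless network, called forwarders, each hold a packet. Relays wake up one at a time, and each offers a reward to each forwarder. A forwarder can try to take the current relay, or it can wait, at a cost, for a better one. Naveen, Altman and Kumar \cite{nak} formulated this as a stochastic game and studied its stationary Nash equilibrium policy pairs. We are concerned with their partially observable case, in which a forwarder does not see the reward offered to its competitor. The equilibria of this case are called PO-NEPPs.

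\head{The Independence Condition} The analysis in \cite{nak} assumes that the two rewards are independent given the relay's location. Best responses are then threshold rules \cite[Lemma~4]{nak}, and the Bayesian game played at one stage has a pure equilibrium \cite[Theorem~4]{nak}. A PO-NEPP is sought by iterating a map on the two continuation costs. The remark after \cite[Lemma~4]{nak} points out that the threshold argument breaks down when a forwarder's belief depends on its own reward.

Exact independence is an idealization, since two links to the same relay may be obstructed by the same object. There are reasons to hope that it is also inessential. The stage game keeps a pure equilibrium under any dependence (Lemma~\ref{lem:stage} below). The outer fixed point problem has only two real unknowns, which suggests that a grid search would solve it to any inverse polynomial accuracy. We show that this hope is false. In the worst case, neither threshold policies nor efficient algorithms can do substantially better than to ignore the dependence.

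\head{Outline and Our Contributions} Section~\ref{sec:model} gives the model, with the dependence level $\delta$ and the mean number $T$ of relays that a lone forwarder inspects. Related work is discussed in Section~\ref{sec:related}. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the following results on stationary, possibly randomized, policies.
\begin{itemize}
\item Threshold policies with error at most $\epsilon+6T^3\delta$ can be found in time polynomial in the input size, $T$ and $1/\epsilon$ (Theorem~\ref{thm:upper}). Under independence the error is $\epsilon$.
\item For every $\delta\in(0,1]$ there is an instance with $T=2$ on which all threshold policy pairs have error $\Omega(\delta)$. There are also instances with $n$ reward values on which every exact PO-NEPP randomizes at $\Omega(n)$ rewards and changes direction $\Omega(n)$ times as the reward grows (Theorem~\ref{thm:threshold}).
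\item Our main result is that, for every $c>0$, achieving error $\delta^{1+c}$ is PPAD-complete, even when $T=2$ and all numbers, including $\delta$, are written in unary (Theorem~\ref{thm:hard}).
\end{itemize}
The lower bounds are for the general reward model of \cite{nak}; we do not claim them for its geographical forwarding example. We conclude in Section~\ref{sec:conclusion}. Several proofs are placed in the appendices.

\section{System Model}
\label{sec:model}
The forwarders are $\F_1$ and $\F_2$. Relays arrive in a Poisson process with mean spacing $\tau>0$. A relay has a location $\ell$ in a finite set $\mathcal L$ and offers rewards $R_1,R_2$ from a set of $n$ values, one of which may be $-\infty$. The triples $(\ell,R_1,R_2)$ are i.i.d.\ across relays, with an arbitrary joint p.m.f.\ such that $\mathbb P(R_\rho>-\infty)>0$. Forwarder $\F_\rho$ sees the \emph{observation} $o=(R_\rho,\ell)$. We consider only observations of positive probability. In computational statements all finite data are rational and the p.m.f.\ is given as a table.

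\head{Actions and Costs} At each arrival the forwarders simultaneously choose to stop or to continue. If exactly one stops, it takes the relay and leaves. If both stop, $\F_\rho$ wins the relay with probability $\nu_\rho\in(0,1)$, where $\nu_1+\nu_2=1$. A forwarder's cost is its delay minus the reward it takes. (The multipliers $\eta_\rho$ of \cite{nak} are absorbed into the rewards.)

A forwarder that is left alone knows this and acts optimally. By \cite[Lemma~1]{nak}, its cost of continuing alone is $-\alpha^{(\rho)}$, where $\alpha^{(\rho)}$ is the unique solution of
\begin{equation}
\E\big[(R_\rho-\alpha^{(\rho)})^+\big]=\tau .
\end{equation}
We put $T=\max_\rho 1/\mathbb P(R_\rho>\alpha^{(\rho)})$.

\head{Policies} A (stationary) \emph{policy} $x$ gives a stopping probability $x_o$ for each observation, to be used while both forwarders are present. It is a \emph{threshold policy} if, at each location, $x_o$ is nondecreasing in the reward and lies in $(0,1)$ for at most one reward. In \cite{nak} the partially observable policies are deterministic. Allowing randomization guarantees existence and makes the lower bounds stronger.

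\begin{definition}
A policy pair is an \emph{$\epsilon$-PO-NEPP}, or has \emph{error} at most $\epsilon$, if neither forwarder, whatever its first observation, can lower its expected cost by more than $\epsilon\tau$ by changing its policy. A PO-NEPP is a $0$-PO-NEPP.
\end{definition}

\begin{definition}
An instance is \emph{$\delta$-dependent} if, for each $\rho$ and each observation $(r,\ell)$ of $\F_\rho$, the law of $R_{3-\rho}$ given $(r,\ell)$ is within total variation distance $\delta$ of its law given $\ell$.
\end{definition}

The independence condition of \cite{nak} is the case $\delta=0$. We call an instance \emph{basic} if it has one location, $\nu_1=\nu_2=\frac12$, $\tau=9$ and $T=2$.

\section{Related Work}
\label{sec:related}
\head{Competitive Selection} The closest work is \cite{nak}, whose threshold argument we reuse in Theorem~\ref{thm:upper}. Competition has also been studied in secretary and prophet problems \cite{ikm,efk,gpr}. There an item has the same value to all agents, and the questions concern the structure and efficiency of equilibria. We know of no earlier computational lower bound for the game of \cite{nak}.

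\head{Complexity of Equilibria} PPAD \cite{pap} is the class for which computing a Nash equilibrium is complete \cite{dgp}. Hardness is known for two-player Bayesian games with a constant number of actions \cite{rub15}, for first-price auctions with correlated priors \cite{fpa}, and for stationary equilibria of discounted stochastic games, including turn-based and single-controller games \cite{dgz,jms,fkpp}. Time-dependent equilibria can be easier \cite{dgz,jms}, as they are here.

These reductions are free to choose the payoff tables, the transitions or the number of players. The relay game has two players, a fixed form of payoff, and a single phase of competition in which nothing is carried from one stage to the next. Its stage games are easy, so a hard Bayesian game cannot simply be planted in one stage. Mehta \cite{mehta} also obtains hardness through a low-dimensional fixed point, for bimatrix games of constant rank. Those games admit a fully polynomial approximation scheme \cite{kt}, whereas our hardness holds at inverse polynomial accuracy.

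\head{Techniques} We borrow several ideas. Drawing an \textsc{End-of-Line} graph in the plane is due to Chen and Deng \cite{cd}, and labelling points by sign vectors is as in \cite{dfhm}. Averaging several copies of a circuit to tolerate undecided comparators is from \cite{dgp}. Storing a computation in a vertex's name to make the graph locally checkable follows Rubinstein \cite{rub16}; see also \cite{lowdepth}. Simulating gates by symmetric interactions of geometrically decreasing strength is standard in local search \cite{sy}. Two steps are particular to our problem. One is a reward distribution at which the two effects of competition cancel to first order (Lemma~\ref{lem:embed}). The other uses mixed equilibria to let two low-precision numbers control a point of an exponentially large grid (Lemma~\ref{lem:network}).

\section{Ignoring the Dependence}
\label{sec:upper}
\subsection{Best Responses}
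Fix a forwarder $\F_\rho$ and a policy of its competitor. For an observation $o=(r,\ell)$, let $X_o=r-\alpha^{(\rho)}$, and let $s_o$ be the conditional probability that the competitor stops. Write $\nu=\nu_{3-\rho}$.

We measure costs relative to the cost $-\alpha^{(\rho)}$ of continuing alone. Suppose that continuing together has relative cost $L$, which we call the \emph{loss}. Then stopping costs $-(1-\nu s_o)X_o$ and continuing costs $(1-s_o)L$. The \emph{advantage} of stopping, and the \emph{regret} of a policy $x$, are
\begin{align}
A_o(L)&=(1-s_o)L+(1-\nu s_o)X_o,\label{eq:A}\\
\Delta_o(L)&=A_o(L)^+-x_oA_o(L),
\end{align}
with $0\cdot\infty=0$. Averaging over $o$, define
\begin{align}
F(L)&=\E\big[s_oL+A_o(L)^+\big]\nonumber\\
&=\E\big[\max\{s_oL,\;L+(1-\nu s_o)X_o\}\big].\label{eq:F}
\end{align}
For $L\in[0,T\tau]$ we have $A_o>0$ if $X_o>0$, and $A_o<0$ if $X_o<-T\tau$. A policy is \emph{regular} if it surely stops in the first case and surely continues in the second. The remaining observations are called \emph{open}.

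\begin{lemma}
\label{lem:br}
(a) On $[0,\infty)$ the slopes of $F$ lie in $[1/T,1]$. The equation $F(L)=\tau$ has a unique root $L^*\ge0$, and $L^*\le T\tau$.

(b) In an $\epsilon$-PO-NEPP, $\Delta_o(L^*)\le\epsilon\tau$ for all $o$. Conversely, if $x$ is regular and $\Delta_o(L^*)\le\epsilon\tau$ for all $o$, then $\F_\rho$ gains at most $2T\epsilon\tau$ by deviating.

(c) Let $L\in[0,T\tau]$, and change every $s_o$ by at most $\zeta$. Then $F(L)$ changes by at most $2T\tau\zeta$, and $L^*$ by at most $2T^2\tau\zeta$. For open $o$, $|A_o(L)|\le T\tau$, and $A_o(L)$ changes by at most $T\tau\zeta$.
\end{lemma}

\begin{lemma}
\label{lem:exist}
Every instance has a PO-NEPP in regular policies. Finding an $\epsilon$-PO-NEPP, for $\epsilon>0$ given in binary, is in PPAD.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:br}. They lead to the guarantee against which the lower bounds are measured.

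\begin{theorem}
\label{thm:upper}
Given a $\delta$-dependent instance and $\epsilon>0$, an $(\epsilon+6T^3\delta)$-PO-NEPP in threshold policies can be computed in time polynomial in the input size, $T$ and $1/\epsilon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{The Stage Game}
The next lemma extends the existence part of \cite[Theorem~4]{nak} to dependent rewards. It shows that the difficulty found below comes from the requirement of stationarity.

\begin{lemma}
\label{lem:stage}
Consider any instance.

(a) For any pair of nonnegative losses, the stage game with advantages (\ref{eq:A}) has a pure equilibrium, computable in polynomial time.

(b) In time polynomial in the input size, $T$ and $\log(1/\epsilon)$, one can compute deterministic \emph{time-dependent} policies from which neither forwarder, starting at the first stage, gains more than $\epsilon\tau$ by deviating.
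\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Lower Bounds}
\label{sec:lower}
We first show that weakly dependent instances can simulate a certain kind of network. We then show that these networks can search a large planar grid. Both lower bounds follow from these two steps.

\subsection{From Networks to Relay Selection}
\begin{definition}
A \emph{network} has two disjoint finite sets of nodes $I_1,I_2$, called its sides. Nodes $i,j$ on opposite sides have an integer interaction $Q_{ij}=Q_{ji}$. Each node has an integer bias $h_i$, an integer mass $m_i\ge1$ and a flag $f_i\in\{0,1\}$. For $z\in[-1,1]^{I_1\cup I_2}$, the \emph{field} at $i$ is
\begin{equation}
\varphi_i(z)=h_i+\sum_j (Q_{ij}+m_if_j)z_j,\label{eq:field}
\end{equation}
where $j$ ranges over the side opposite to $i$. We call $z$ a \emph{solution} if $z_i=\sgn\varphi_i(z)$ whenever $|\varphi_i(z)|>1$. The \emph{weight} of the network is
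\[
K=\sum_i\Big(m_i+|h_i|+\sum_j(|Q_{ij}|+m_if_j)\Big).
\]
\end{definition}

Thus all interactions are symmetric, except that each side receives one common signal $\sum_jf_jz_j$. In the relay game, the nodes will be reward values and the two signals will be carried by the two losses.

\begin{lemma}
\label{lem:embed}
There is an absolute integer constant $C\ge2$ with the following property. Take a network of weight $K$, an ordering of each side, and rationals $\mu,\omega$ such that
\[
0<\mu\le 1/\Lambda,\qquad \mu\le\omega\le\tfrac14,\qquad\text{where }\Lambda=C^2K^4 .
\]
In polynomial time one can construct a basic instance in which $\F_\rho$ has one reward value for each node of $I_\rho$, in the given order, and three further values. All finite rewards lie in $[-2,15+\frac{3}{2\omega}]$, and the following hold.

(a) The instance is $\Lambda\mu\omega$-dependent. Each joint probability is within a factor $1\pm\Lambda\mu$ of the product of its marginals.

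(b) From any $\mu^2$-PO-NEPP one can compute, in polynomial time, a solution $z$ such that the stopping probability $x_i$ at every node $i$ satisfies $|2x_i-1-z_i|\le\frac1{12}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:embed}.
\end{IEEEproof}

\emph{Discussion:} If $\F_2$ stops more often, $\F_1$ is affected in two ways. It is more likely to be left alone, which makes a mediocre relay less attractive. It also loses more good relays, which raises its loss and makes a mediocre relay more attractive. When contention is fair and half of the relays are good, these effects cancel to first order. The decisions at mediocre rewards are then governed by the dependence, however weak it is.

\subsection{From Planar Grids to Networks}
Let $k\ge1$ and $N=3^k$. A \emph{labelling of order $k$} is a pair of maps $g_1,g_2:\{0,\dots,N-1\}^2\to\{-1,1\}$ such that $g_\rho=1$ where the $\rho$-th coordinate is $0$, and $g_\rho=-1$ where it is $N-1$. A \emph{block} is a set $\{a,a+1\}\times\{b,b+1\}$ of grid points. A block is a \emph{crossing} if neither $g_1$ nor $g_2$ is constant on it.

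We write coordinates in the reflected ternary Gray code. For $d\in\{-1,0,1\}^k$, let $e_t$ be the number of zeros among $d_1,\dots,d_{t-1}$, and put
\begin{equation}
\pos(d)=\frac{N-1}{2}+\sum_{t=1}^k(-1)^{e_t}d_t\,3^{k-t}.\label{eq:pos}
\end{equation}
This number lies in $\{0,\dots,N-1\}$ and has three properties.
\begin{itemize}
\item[G1.] $\pos(-1,\dots,-1)=0$ and $\pos(1,\dots,1)=N-1$.
\item[G2.] If all digits after $d_t$ are $1$, changing $d_t$ between $-1$ and $0$ changes $\pos$ by one. The same holds if all later digits are $-1$ and $d_t$ changes between $0$ and $1$.
\item[G3.] If $d_t$ is the first nonzero digit, $\pos(d)-\frac{N-1}2$ has the sign of $(-1)^{t-1}d_t$. Hence $\pos(d)=\frac{N-1}2$ only for $d=0$.
\end{itemize}
To check G2, put $G=(3^{k-t}-1)/2$. Up to a common sign, the terms from $t$ onward sum to $G-3^{k-t}$ for one word and to $-G$ for the other. These differ by one. Property G3 follows from $G<3^{k-t}$.

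A \emph{formula} for $g_\rho$ is a tree of NOT gates, binary AND and OR gates and constants, with $1$ meaning true and $-1$ false. Its inputs are the bits $\sgn(d_t+\frac12)$ and $\sgn(d_t-\frac12)$ of the two code words.

\begin{lemma}
\label{lem:network}
Given formulas of size at most $S$ and depth at most $D$ for a labelling of order $k$, one can construct in polynomial time a network with $O(S+k)$ nodes and weight $(S+k)^{O(1)}2^{O(D)}$. From any solution $z$ one can compute, in polynomial time, a set of points in one block on which neither $g_1$ nor $g_2$ is constant. If one of these points has $\rho$-th coordinate $\frac{N-1}2$, then at least $k$ nodes of $I_\rho$ have $|z_i|<\frac56$.
\end{lemma}

\begin{IEEEproof}
Unless specified below, masses are $1$, and interactions, biases and flags are $0$. For $t=1,\dots,k$, side $I_\rho$ contains a \emph{digit node} $(\rho,t)$, and the opposite side contains its \emph{latch}.

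\emph{Step 1: the gates.} For $q=1,\dots,5$, take a copy of both formulas, with one node for each gate and each input leaf. Put the root of $g_\rho$ in $I_{3-\rho}$ and give it flag $1$. Put each child on the side opposite to its parent. If a leaf that reads word $\rho$ would fall in $I_\rho$, insert an identity gate above it. The signal received by side $I_\rho$ is then the sum $U_\rho\in[-5,5]$ of the values of the five roots of $g_\rho$.

Each of these nodes has an affine \emph{form} in the values $z',z''$ of its inputs. The form is $z'+z''-1$ for AND, $z'+z''+1$ for OR, $-z'$ for NOT, $z'$ for the identity, and $\pm1$ for a constant. In copy $q$, a leaf for the bit $\sgn(d_t\pm\frac12)$ of word $\rho$ has the form $z_{(\rho,t)}\pm q/6$.

For a node at distance $j$ from its root, multiply the form by $120^{j+1}$. Use the resulting integers as its bias and its interactions with its inputs. The parent and the signal add at most $120^j+5$ in absolute value to its field. Since $120^{j+1}/15-120^j-5\ge2$, every solution satisfies
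\begin{equation}
|\text{form}|\ge\tfrac1{15}\quad\Longrightarrow\quad\text{value}=\sgn(\text{form}).\label{eq:gate}
\end{equation}

\emph{Step 2: the digits.} Let $Z-1$ be the sum of all interactions between leaves and digit nodes. Then $Z>120$. Join $(\rho,t)$ to its latch with interaction $w_t=3Z(k+1-t)$. Give every digit node mass $M=w_1+2Z$. This completes the network, and its size and weight are as claimed.

Fix a solution and a side $\rho$. Write $u=MU_\rho$, and let $z_t$ and $z_t'$ be the values of $(\rho,t)$ and its latch. From (\ref{eq:field}),
\begin{align}
|z_t|>\tfrac1{15}&\ \Longrightarrow\ z_t'=\sgn z_t,\label{eq:latch}\\
|u+w_tz_t'|>Z&\ \Longrightarrow\ z_t=\sgn(u+w_tz_t').\label{eq:digit}
\end{align}
In particular, $z_t=\sgn u$ whenever $|u|>w_t+Z$.

Call digit $t$ \emph{unsettled} if $\frac1{15}<|z_t|<1$. If it is unsettled and negative, (\ref{eq:latch}) and (\ref{eq:digit}) give $|u-w_t|\le Z$. Then $u>w_{t'}+Z$ for all $t'>t$, so all later digits have value $1$. If it is unsettled and positive, then $|u+w_t|\le Z$ and all later digits have value $-1$. The $2k$ intervals $\pm w_t+[-Z,Z]$ are disjoint. Hence each side has at most one unsettled digit.

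\emph{Step 3: reading the digits.} Call copy $q$ \emph{clean} if $|z_{(\rho,t)}\pm q/6|\ge\frac1{15}$ for all $\rho$, all $t$ and both signs. A settled digit meets this condition for every $q$. An unsettled digit violates it for at most one $q$, because $\frac2{15}<\frac16$. So at least three copies are clean.

A clean copy $q$ reads $z_t$ as the digit $-1$, $0$ or $1$, according as $z_t<-q/6$, $|z_t|<q/6$ or $z_t>q/6$. It thereby reads a grid point, and by (\ref{eq:gate}) its roots take the values of $g_1,g_2$ at that point. All clean copies read a settled digit in the same way. They read a negative unsettled digit as $-1$ or $0$, and a positive one as $0$ or $1$. By Step~2 and G2, the points read by the clean copies lie in one block. We output these points.

\emph{Step 4: the feedback.} Suppose that $g_\rho=1$ at all these points. Then $U_\rho\ge3-2=1$, so $u\ge M>w_1+Z$, and all digits of side $\rho$ have value $1$. By G1 the points have $\rho$-th coordinate $N-1$, where $g_\rho=-1$. This is a contradiction. The case $g_\rho=-1$ is symmetric.

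Finally, by G3, a clean copy that reads the coordinate $\frac{N-1}2$ reads all $k$ digits as $0$. Their values then lie in $(-\frac56,\frac56)$.
\end{IEEEproof}

\emph{Discussion:} The signal $u$ does not determine the digits. Near $u=0$, each digit node and its latch can be both low, both high or both mixed, which gives $3^k$ combinations. These are joined into one long path as $u$ moves back and forth. Knowing the two losses therefore leaves open which of exponentially many stage equilibria is to be played.

\subsection{The Limit of Threshold Policies}
\begin{theorem}
\label{thm:threshold}
For every $k\ge1$ there is $c_k>0$ such that, for every $\delta\in(0,1]$, some $\delta$-dependent basic instance with $O(k)$ reward values has the following property. In every $c_k\delta$-PO-NEPP, each forwarder has
\begin{enumerate}
\item $k$ rewards at which its stopping probability lies in $(\frac1{24},\frac{23}{24})$, and
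\item $2k$ increasing rewards at which its stopping probability is alternately at least $\frac{23}{24}$ and at most $\frac1{24}$, starting with the former.
\end{enumerate}
In particular, for $k=1$, no pair of threshold policies is a $c_1\delta$-PO-NEPP.
\end{theorem}
\begin{IEEEproof}
Let $g_\rho=1$ exactly when the $\rho$-th coordinate is at most $\frac{N-1}2$. By G3 this is decided by the first nonzero digit, so $g_\rho$ has a formula of size $O(k)$. Apply Lemma~\ref{lem:network}. A subset of a block on which $g_\rho$ is not constant contains a point with $\rho$-th coordinate $\frac{N-1}2$. So every solution has $k$ nodes on each side with $|z_i|<\frac56$.

Add to each side $2k$ nodes with mass $1$, flag $0$, no interactions, and biases $7,-7,7,\dots$, in this order. They do not affect the other nodes. Since $|U_\rho|\le5$, each takes the sign of its bias in every solution.

The weight, and hence $\Lambda$, depends only on $k$. Apply Lemma~\ref{lem:embed} with a rational $\omega=\mu\in[\sqrt\delta/(2\Lambda),\sqrt\delta/\Lambda]$. Then $\Lambda\mu\omega\le\delta$ and $\mu^2\ge c_k\delta$, where $c_k=1/(4\Lambda^2)$. Part (b) of that lemma gives both claims.
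\end{IEEEproof}

\subsection{The Limit of Efficient Algorithms}
The weight in Lemma~\ref{lem:network} is exponential in the depth of the formulas. To keep all numbers polynomially bounded, we need hard labellings of logarithmic depth.

An \textsc{End-of-Line} instance consists of successor and predecessor circuits on bit strings of a fixed length. There is an edge $v\to w$ if $v\ne w$, the successor of $v$ is $w$, and the predecessor of $w$ is $v$. The vertex $0$ has an outgoing edge and no incoming edge. The task is to find an \emph{end}, that is, another vertex with exactly one incident edge. This problem is PPAD-complete \cite{pap,dgp}.

\begin{lemma}
\label{lem:shallow}
From an \textsc{End-of-Line} instance of size $s$ one can compute, in polynomial time, a labelling of order $s^{O(1)}$, given by formulas of size $s^{O(1)}$ and depth $O(\log s)$. Any crossing of this labelling yields an end in polynomial time.
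\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:shallow}.
\end{IEEEproof}

\begin{theorem}
\label{thm:hard}
Fix $c>0$. Given $\delta\in(0,1]$ and a $\delta$-dependent basic instance, it is PPAD-complete to find a $\delta^{1+c}$-PO-NEPP. For any fixed $a>0$, this remains true when
\begin{enumerate}
\item $\delta$ and all finite data are ratios of integers written in unary, and
\item $\delta\le n^{-a}$, and each joint probability is within a factor $1\pm n^{-a}$ of the product of its marginals.
\end{enumerate}
If the finite rewards must also lie in $[-2,21]$, the same holds with $\delta^{2+c}$ in place of $\delta^{1+c}$.
\end{theorem}
\begin{IEEEproof}
Membership follows from Lemma~\ref{lem:exist}. Given an \textsc{End-of-Line} instance of size $s$, Lemmas~\ref{lem:shallow} and~\ref{lem:network} produce a network of weight $K=s^{O(1)}$, every solution of which yields an end. Fix an integer $p\ge1+a+2/c$, and apply Lemma~\ref{lem:embed} with $\mu=\Lambda^{-p}$.

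For the first claim take $\omega=\mu$ and $\delta=\Lambda^{1-2p}$. Since $(2p-1)(1+c)\ge2p$, we have $\delta^{1+c}\le\mu^2$. For the last claim take $\omega=\frac14$ and $\delta=\Lambda^{1-p}$. Since $(p-1)(2+c)\ge2p$, we have $\delta^{2+c}\le\mu^2$. In both cases the required policy pair yields a solution of the network, and hence an end.

Since $n\le K+3\le\Lambda$, we have $\delta\le\Lambda\mu\le n^{-a}$, which gives 2). The finite data listed in Appendix~\ref{app:embed} are bounded by a polynomial in $K$, and have a common denominator that is also so bounded. This gives 1).
\end{IEEEproof}

\emph{Discussion:} On basic instances, Theorem~\ref{thm:upper} with $\epsilon=\delta$ achieves error $49\delta$ in time polynomial in the input size and $1/\delta$. By Theorem~\ref{thm:hard}, the exponent of $\delta$ cannot be raised unless all of PPAD is solvable in polynomial time. This covers every algorithm that outputs stationary policies, including any refinement of the iteration on continuation costs in \cite{nak}.

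\section{Conclusion}
\label{sec:conclusion}
We studied how far the independence condition in partially observable relay selection can be relaxed. For bounded $T$ and dependence $\delta$, the worst-case error of the best threshold policy pair is $\Theta(\delta)$. Such a pair can be found efficiently, while finding any stationary pair with error $\delta^{1+c}$ is PPAD-complete. Two questions remain. When the rewards are confined to a fixed interval, our results leave the best achievable exponent between $1$ and $2$. Under exact independence with many locations, we do not know whether the running time can be made polynomial in $\log(1/\epsilon)$.

\onecolumn
\appendices

\section{Proofs of Lemmas~\ref{lem:br} and~\ref{lem:exist}}
\label{app:br}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:br}]
(a) Each maximum in (\ref{eq:F}) has slopes in $[0,1]$. It has slope $1$ when $X_o>0$, an event of probability at least $1/T$. Also $0\le F(0)\le\E[X_o^+]=\tau$. The claims follow.

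(b) Let $L(x)$ be the actual loss under policy $x$. Let $q=\E[s_o+x_o(1-s_o)]$ be the probability that some forwarder stops at a given stage. If $q=0$, or if $x$ may stop at reward $-\infty$, then $L(x)=\infty$. Otherwise $L(x)$ is finite, and conditioning on the next relay gives
\[
qL(x)=\tau-\E[x_o(1-\nu s_o)X_o].
\]
On the other hand, $F(L^*)=\tau$ can be rewritten as
\[
qL^*+\E[x_o(1-\nu s_o)X_o]+\E[\Delta_o(L^*)]=\tau .
\]
Hence $L(x)-L^*=\E[\Delta_o(L^*)]/q\ge0$. The policy that stops exactly when $A_o(L^*)\ge0$ has zero regret and $q>0$, so its loss is $L^*$. It is therefore optimal from every first observation $o$. The cost of $x$ from $o$ exceeds the optimum by
\[
\Delta_o(L^*)+(1-x_o)(1-s_o)\big(L(x)-L^*\big).
\]
This is at least $\Delta_o(L^*)$. If $x$ is regular, then $q\ge1/T$, so it is at most $(1+T)\max_o\Delta_o(L^*)$.

(c) If $X_o<-T\tau$, the maximum in (\ref{eq:F}) equals $s_oL$. In every case, therefore, it changes by at most $\zeta(T\tau+X_o^+)$. The mean of this bound is at most $2T\tau\zeta$. The claim on $L^*$ follows from (a). For open $o$, both $A_o$ and $-\partial A_o/\partial s_o=L+\nu X_o$ are sums of a term in $[0,T\tau]$ and a term in $[-T\tau,0]$.
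\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exist}]
Pairs of regular policies form a cube, with one coordinate for each open observation of each forwarder. Map this cube to itself by
\[
x_o\mapsto\min\Big\{1,\max\Big\{0,\;x_o+\frac{A_o(L^*)}{T\tau}\Big\}\Big\}.
\]
By Lemma~\ref{lem:br}(c), the map is $O(T^2)$-Lipschitz in the maximum norm. It is exactly computable in polynomial time, since $\alpha^{(\rho)}$ and $L^*$ solve piecewise linear equations.

Suppose that no coordinate moves by more than $\zeta$. If $A_o\ge0$, then $\Delta_o/(T\tau)$ is the product of $1-x_o$ and $A_o/(T\tau)$. Both factors lie in $[0,1]$, and the smaller one is the movement. So $\Delta_o\le T\tau\zeta$. The case $A_o<0$ is symmetric. By Lemma~\ref{lem:br}(b), the point is a $2T^2\zeta$-PO-NEPP.

Brouwer's theorem now gives a PO-NEPP. For polynomial-time computable self-maps of a cube whose Lipschitz constants have polynomial bit length, finding a point that moves by at most $\zeta$ is in PPAD \cite[Section~2]{ey}. This gives the second claim.
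\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:upper} and Lemma~\ref{lem:stage}}
\label{app:upper}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $\tau=1$, and let $\zeta=1/\lceil16T^3/\epsilon\rceil$. Form the \emph{product instance}, which keeps the laws of $(\ell,R_1)$ and $(\ell,R_2)$ but makes the rewards independent given $\ell$. It has the same $\alpha^{(\rho)}$ and $T$, and by Lemma~\ref{lem:exist} it has a regular PO-NEPP. In the product instance $s_o$ depends only on $\ell$, so $A_o$ is strictly increasing in the reward. Since all regrets vanish, this PO-NEPP consists of threshold policies.

The algorithm works in the product instance. It tries every pair $(L_1,L_2)$ of multiples of $\zeta$ in $[0,T]$. For each location, it lists all pairs of regular threshold rules whose probabilities are multiples of $\zeta$. There are $O(n^2/\zeta^2)$ of them. It keeps those pairs for which $\Delta_o(L_\rho)\le3T\zeta$ at every observation of either forwarder at that location.

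Let $F_\rho$ be the function (\ref{eq:F}) of $\F_\rho$. The vector $(F_1(L_1),F_2(L_2))\in[0,T+1]^2$ is a sum of nonnegative contributions, one for each location, and each contribution depends only on the rules at that location. Round every contribution down to a multiple of $\zeta/|\mathcal L|$. There are then polynomially many possible partial sums. By dynamic programming over the locations, select one kept pair per location so that both rounded totals are within $4T\zeta$ of $1$, if this is possible.

The search succeeds for some $(L_1,L_2)$. To see this, round the probabilities and losses of the exact PO-NEPP down to multiples of $\zeta$. By Lemma~\ref{lem:br}(c), each regret becomes at most $(T\zeta+\zeta)+T\zeta\le3T\zeta$. Each rounded total is within $2T\zeta+\zeta+\zeta\le4T\zeta$ of $1$.

Any selection that is found satisfies $|F_\rho(L_\rho)-1|\le5T\zeta$ in the product instance. Passing to the given instance changes each $s_o$ by at most $\delta$. There, Lemma~\ref{lem:br}(a) and (c) give $|L_\rho^*-L_\rho|\le5T^2\zeta+2T^2\delta$, and so
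\[
\Delta_o(L^*_\rho)\le3T\zeta+T\delta+5T^2\zeta+2T^2\delta\le8T^2\zeta+3T^2\delta .
\]
By Lemma~\ref{lem:br}(b), the error is at most $16T^3\zeta+6T^3\delta\le\epsilon+6T^3\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stage}]
(a) We use monotone best-response iteration, as in \cite{vives}. For $L\ge0$, the advantage $A_o$ has the sign of $X_o+L(1-s_o)/(1-\nu s_o)$, which is nonincreasing in $s_o$. So the best-response set $\{o:A_o\ge0\}$ shrinks when the competitor's stopping set grows. The composition of the two best responses therefore preserves inclusion. Iterating it from the empty set reaches a fixed point within $n|\mathcal L|+1$ rounds.

(b) Fix a horizon $t_0\ge2$. After stage $t_0$, let each forwarder stop exactly when $X_o>0$. Give each forwarder the nominal loss $L_{t_0+1}=0$. For $t=t_0,\dots,1$, let stage $t$ use the equilibrium from (a) for the two nominal losses $L_{t+1}$. For each forwarder set $L_t=\tau+L_{t+1}-F_t(L_{t+1})$, where $F_t$ is (\ref{eq:F}) for the competitor's rule at stage $t$. By Lemma~\ref{lem:br}(a), this recursion maps $[0,T\tau]$ to itself and has slopes in $[0,1-1/T]$.

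A forwarder's optimal loss obeys the same recursion. Its loss under the prescribed policy obeys an affine recursion of slope $\E[(1-x_o)(1-s_o)]\le1-1/T$, which also maps $L_{t+1}$ to $L_t$. At stage $t_0+1$ both of these losses lie in $[0,T\tau]$. Indeed, no policy does better than continuing alone, and the prescribed one has loss at most $\tau/q\le T\tau$, with $q$ as in Appendix~\ref{app:br}. At stage $2$ both are therefore within $T\tau(1-1/T)^{t_0-1}$ of $L_2$. The gain from deviating is at most twice this, so $t_0=O(T\log(2+T/\epsilon))$ suffices. Bit lengths grow linearly in $t_0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}
Put $\gamma=CK^3\mu^2$ and $\kappa=K\mu$. The assumption on $\mu$ gives $\kappa\le1/C^2$ and $\gamma K\le\mu/C\le\kappa$. Below, $O(\cdot)$ hides absolute constants that do not depend on $C$, and $C$ is taken large compared with them. Let $\tilde h_i=h_i-\sum_j(Q_{ij}+m_if_j)$. Then $\sum_i|\tilde h_i|\le K$, and if $z_j=2y_j-1$ on the side opposite to $i$, then
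\begin{equation}
\varphi_i(z)=\tilde h_i+2\sum_j(Q_{ij}+m_if_j)y_j .\label{eq:phiy}
\end{equation}

\head{Marginals} The rewards of $\F_\rho$ are indexed by $I_\rho$ and by three labels, $\pp$ (poor), $\gd$ (good) and $\ex$ (excellent):
\[
\begin{array}{c|cccc}
o&\pp&i\in I_\rho&\gd&\ex\\ \hline
\text{reward}&-\infty&-2+\chi_i&15&15+\frac3{2\omega}\\[2pt]
\text{probability }p_o&\frac12-\mu\sum_{i\in I_\rho}m_i&\mu m_i&\frac12-\omega&\omega
\end{array}
\]
Here $\chi_i\in(0,\mu^2]$ is $\mu^2/K$ times the rank of $i$ in the given order. Note that $p_\pp,p_\gd\ge\frac14$. Take $\tau=9$ and $\nu_1=\nu_2=\frac12$. Since $\E[R_\rho^+]=9$, we have $\alpha^{(\rho)}=0$ and $T=2$.

\head{Joint Distribution} With $\mathbf 1_o$ denoting a unit vector, define on each side
\[
\mathbf d_i=\mathbf 1_i-\mathbf 1_\pp,\qquad
\mathbf v_i=4\omega\gamma f_i(\mathbf 1_\ex-\mathbf 1_\gd)-\tfrac12\gamma\mu\tilde h_i(\mathbf 1_\gd-\mathbf 1_\pp).
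\]
The vector $\mathbf d_i$ is indexed by the rewards of the forwarder that owns $i$, and $\mathbf v_i$ by those of the other forwarder. The joint p.m.f.\ is $p_op_{o'}+\mathbf E_{oo'}$, where
\begin{equation}
\mathbf E=-\gamma\mu\sum_{i\in I_1,\,j\in I_2}Q_{ij}\mathbf d_i\mathbf d_j^{\top}
+\sum_{i\in I_1}\mathbf d_i\mathbf v_i^{\top}+\sum_{j\in I_2}\mathbf v_j\mathbf d_j^{\top}.\label{eq:E}
\end{equation}
All rows and columns of $\mathbf E$ sum to zero, so the marginals are as listed.

\head{Proof of (a)} Up to exchanging the sides, the entries of $\mathbf E$ are bounded as follows.
\begin{itemize}
\item The entries $(i,j)$ and $(i,\pp)$ are $O(\gamma\mu K)$.
\item The entries $(i,\ex)$ and $(\pp,\ex)$ are $O(\gamma\omega K)$.
\item The entries $(i,\gd)$, $(\pp,\gd)$ and $(\pp,\pp)$ are $O(\gamma K)$.
\item The entries with both indices in $\{\gd,\ex\}$ vanish.
\end{itemize}
In all cases $|\mathbf E_{oo'}|/(p_op_{o'})=O(\gamma K/\mu)=O(CK^4\mu)$. For large $C$ this is at most $\Lambda\mu\le1$. In particular, the joint probabilities are nonnegative.

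Row $i$ of $\mathbf E$ has $\ell_1$ norm $O(\gamma\mu K+\gamma\omega)$, and rows $\pp,\gd,\ex$ have norm $O(\gamma\omega K)$. The same holds for the columns. Since $\omega\ge\mu$ and every $p_o\ge\mu$, each conditional law is within $O(\gamma K\omega/\mu)=O(CK^4\mu\omega)$ of the marginal law. For large $C$ this is at most $\Lambda\mu\omega$.

\head{Proof of (b)} Let $(x,y)$ be a $\mu^2$-PO-NEPP. By Lemma~\ref{lem:br}(b), all regrets are at most $9\mu^2$. Hence $y_\pp=0$. The advantages at $\gd$ and $\ex$ are at least $15/2$, so $y_\gd,y_\ex\ge1-2\mu^2$.

We estimate the advantages $A_i=A_i(L^*)$ of $\F_1$; the argument for $\F_2$ is symmetric. The observations $i\in I_1$ are open. By Lemma~\ref{lem:br}(c), raising $y_\gd$ and $y_\ex$ to $1$ changes each $A_i$ by $O(\mu^2)$. We make this change for the purpose of the estimate.

Let $B=\sum_{j\in I_2}f_jy_j$ and $\sigma=\mu\sum_{j\in I_2}m_jy_j$. Both $\gamma B$ and $\sigma$ lie in $[0,\kappa]$. The unconditional stopping probability of $\F_2$ is $\bar s=\frac12+\sigma$. From $p_os_o=p_o\bar s+(\mathbf Ey)_o$ and (\ref{eq:E}) we obtain
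\begin{align*}
s_i&=\bar s+\beta_i, &\beta_i&=-\frac{\gamma}{2m_i}\Big(\tilde h_i+2\sum_jQ_{ij}y_j\Big)=O(\kappa),\\
p_\ex s_\ex&=p_\ex\bar s+4\omega\gamma B,\\
p_\gd s_\gd&=p_\gd\bar s-4\omega\gamma B+\iota, &\iota&=-\frac{\gamma\mu}2\sum_j\tilde h_jy_j=O(\kappa^2).
\end{align*}
By (\ref{eq:A}), it follows that
\[
p_\gd A_\gd+p_\ex A_\ex=\frac{1-\bar s}2L^*+9-\frac92\bar s-3\gamma B-\Big(L^*+\frac{15}2\Big)\iota .
\]
Since $L^*\le18$, the equation $F(L^*)=9$ becomes
\[
\frac{1+\bar s}2L^*=\frac92\bar s+3\gamma B-\sum_{i\in I_1}\mu m_iA_i^++O(\kappa^2).
\]
Write $L^*=3+\lambda$. This equation and (\ref{eq:A}) give
\begin{align}
\Big(\frac34+\frac\sigma2\Big)\lambda&=3\sigma+3\gamma B-\sum_{i\in I_1}\mu m_iA_i^++O(\kappa^2),\label{eq:lam}\\
A_i&=\frac\lambda2-(2+\lambda)(\sigma+\beta_i)+O(\mu^2).\label{eq:Ai}
\end{align}
As $A_i^+\le18$, (\ref{eq:lam}) shows that $\lambda=O(\kappa)$. Then (\ref{eq:Ai}) shows that $A_i=O(\kappa)$. The sum in (\ref{eq:lam}) is therefore $O(\kappa^2)$, and $\lambda=4\sigma+4\gamma B+O(\kappa^2)$. When this is substituted in (\ref{eq:Ai}), the terms in $\sigma$ cancel:
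\[
A_i=2\gamma B-2\beta_i+O(\kappa^2).
\]
The error term also absorbs the change made to $y_\gd$ and $y_\ex$, so the estimate holds for the original pair.

Now write $x_i$ for the stopping probability at any node $i$ of either side, and let $\hat z_i=2x_i-1$. We have $m_i\kappa^2/\gamma\le1/C$. By (\ref{eq:phiy}), the estimate says that
\begin{equation}
\frac{m_iA_i}{\gamma}=\varphi_i(\hat z)+O(1/C)\qquad\text{for all }i\in I_1\cup I_2.\label{eq:key}
\end{equation}

Set $z_i=\sgn A_i$ if $m_i|A_i|>\gamma/2$, and $z_i=\hat z_i$ otherwise. This is computable in polynomial time. In the first case, the regret bound shows that the worse action has probability at most $9\mu^2\cdot2K/\gamma=18/(CK^2)$. Hence $|z_i-\hat z_i|\le36/(CK^2)$ for all $i$, which is at most $\frac1{12}$ for large $C$. It also follows that $|\varphi_i(z)-\varphi_i(\hat z)|\le36/C$.

For large $C$, (\ref{eq:key}) now gives $|m_iA_i/\gamma-\varphi_i(z)|\le\frac12$. If $|\varphi_i(z)|>1$, then $m_i|A_i|>\gamma/2$ and $A_i$ has the sign of $\varphi_i(z)$. So $z_i=\sgn\varphi_i(z)$, and $z$ is a solution.\hfill$\blacksquare$

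\section{Proof of Lemma~\ref{lem:shallow}}
\label{app:shallow}
Call a function \emph{shallow} if we can construct for it, in polynomial time, a circuit of bounded fan-in and depth $O(\log s)$. Comparison and addition of integers with $s^{O(1)}$ bits are shallow. So is the sum of $s^{O(1)}$ such integers, by carry-save addition, and hence so is (\ref{eq:pos}). A bounded number of shallow functions compose to a shallow function, and a shallow circuit unfolds into a formula of polynomial size. It therefore suffices to give a labelling that is shallow in binary coordinates. We write $[\,\cdot\,]$ for the indicator of a condition.

\head{Step 1, Naming the Vertices} Let $v^+$ and $v^-$ be the out-neighbor and in-neighbor of $v$, each taken to be $v$ itself when it does not exist. Fix a polynomial-size circuit of bounded fan-in that computes $(v^+,v^-)$ from $v$. The \emph{transcript} of $v$ lists the values of its gates in topological order. Let $\langle v\rangle$ be the integer whose binary expansion is $v$ followed by its transcript, and put
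\[
\xi(v)=8\big(\langle v\rangle-\langle0\rangle\big)+6 .
\]
Then $\xi(0)=6$, all other values are at least $14$, and distinct values differ by at least $8$. The following two tasks are shallow.

\emph{(i) Given $a$, decide whether $a=\xi(v)$ for some $v$, and if so output $v,v^+,v^-$.} Invert the affine map and split the result into a vertex and a claimed transcript. Check all gates in parallel, each against the claimed values of its inputs. If all checks pass, read $v^\pm$ from the transcript.

\emph{(ii) Given $a$ and $w$, decide whether $a\ge\xi(w)$.} This asks whether $a'=\lfloor(a-6)/8\rfloor+\langle0\rangle$ is at least $\langle w\rangle$. The answer is immediate if $a'$ is negative or has too many bits. Otherwise split $a'$ into a vertex $w'$ and a claimed transcript. If $w'\ne w$, compare $w'$ with $w$. If $w'=w$, the first bit at which the claimed and true transcripts differ is the first gate whose check fails. So $a'\ge\langle w\rangle$ exactly when no check fails or the first failing gate has claimed value $1$.

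\head{Step 2, Drawing the Graph} For each edge $v\to w$, send a unit of flow along the integer lattice, horizontally from $(\xi(v),\xi(v))$ to $(\xi(w),\xi(v))$, and then vertically to $(\xi(w),\xi(w))$. Add a unit of flow along the horizontal ray from $-\infty$ to $(6,6)$. Paths may cross. The flow is conserved everywhere except at the points $(\xi(v),\xi(v))$ for which $v$ is an end.

Let $H(a,b)$ be the net flow from $(a,b)$ to $(a+1,b)$, and $V(a,b)$ the net flow from $(a,b)$ to $(a,b+1)$. Then
\begin{align*}
H(a,\xi(v))&=[a\ge\xi(v)\text{ or }v=0]-[a\ge\xi(v^+)],\\
V(\xi(w),b)&=[b\ge\xi(w^-)]-[b\ge\xi(w)],
\end{align*}
and both vanish elsewhere. They take values in $\{-1,0,1\}$ and are shallow by Step~1.

\head{Step 3, Provisional Labels} Define the shallow function
\[
\theta(a,b)=\sum_{t=1}^7(8-t)\big(H(a+t,b+t)-V(a+t,b+t-1)\big)\bmod 8 ,
\]
and assign labels by the table
\[
\begin{array}{c|cccc}
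\theta&0,1&2,3&4,5&6,7\\ \hline
(g_1,g_2)&(-1,-1)&(-1,1)&(1,1)&(1,-1)
\end{array}
\]
On any three cyclically consecutive residues, one of the two labels is constant.

Index each unit square by its lower left corner. Consider a rectangle of squares, with the flow conserved at all its interior lattice points. On these squares there is an integer height function $W$ with
\[
W(a,b)-W(a,b-1)=H(a,b),\qquad W(a-1,b)-W(a,b)=V(a,b),
\]
because conservation is exactly the consistency of these equations around a lattice point. Telescoping gives
\[
\theta(a,b)\equiv\Theta(a,b):=\sum_{t=0}^7W(a+t,b+t)\pmod 8 .
\]
The difference $\Theta(a+1,b)-\Theta(a,b)=-\sum_{t=0}^7V(a+t+1,b+t)$ involves eight consecutive columns. At most one of them carries vertical flow, so the difference is at most $1$ in absolute value. The same holds for a vertical step. Hence $\Theta$ takes its values on a block among three consecutive integers.

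Apply this to the squares indexed by $[a,a+8]\times[b,b+8]$. The block with lower left corner $(a,b)$ can be a crossing of the provisional labels only if $[a+1,a+8]\times[b+1,b+8]$ contains $(\xi(v),\xi(v))$ for an end $v$. That end is found by applying task (i) to $a+1,\dots,a+8$.

\head{Step 4, The Boundary} Choose $k=s^{O(1)}$ so that $N-1=3^k-1$ exceeds all values of $\xi$. Then $\theta=0$, and so $g_1=g_2=-1$, on the last row and the last column. Reset $g_1$ to $1$ on column $0$, and $g_2$ to $1$ on row $0$. The result is a shallow labelling. It remains to check that no block meeting column $0$ or row $0$ is a crossing.

To the left of abscissa $14$, the only flow runs along the line of ordinate $6$, so we can take $W(a,b)=[b\ge6]$. For $a\in\{0,1\}$ this gives $\Theta(a,b)=\min\{b+2,8\}$. On these two columns, $g_2$ therefore changes only between rows $3$ and $4$, and $g_1=1$ on both of those rows. The resetting preserves both facts. So no block meeting column $0$ is a crossing.

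Below ordinate $14$, the only flow runs along the line of ordinate $6$ up to abscissa $\xi(0^+)$, where it turns upward. So we can take $W(a,b)=[b\ge6\text{ and }a<\xi(0^+)]$. For $b\in\{0,1\}$ this gives $0\le\Theta(a,b)\le3$. Hence $g_1=-1$ on these two rows outside column $0$, and no other block meeting row $0$ is a crossing.

Every crossing of the final labelling is thus a crossing of the provisional labels, and by Step~3 it yields an end.\hfill$\blacksquare$

\end{document}
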